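# CONVERGENCE WITHOUT STABILITY FOR THE DISCRETE CLASSICAL OPTIMAL CONTROL PROBLEM OF A SEMILINEAR PARABOLIC EQUATION: A NON-RESONANCE CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semilinear parabolic optimal control problem with control bounds and integral equality and inequality constraints is discretized by linear finite elements, blockwise constant controls and the θ-method with θ < 1/2. No stability condition is imposed. The domain is a convex polyhedron of dimension at most three and the meshes are quasi-uniform. The control is distributed and additive, the nonlinearity is Lipschitz, the cost is convex in the control and coercive in state and control, and the initial state is regular and compatible with the bounds.

First, every control and its state are shown to be strong limits of discrete ones. Second, with suitable constraint tolerances, the discrete problems are proved to converge if the number $2/((1-2\theta)\Delta t)$ does not resonate with the discrete elliptic operator. Linear-convex problems converge even without this condition. Third, non-resonance is proved to be necessary for convergence on the whole class, provided that $\Delta t\ge C_0h^2$ or that the controls are constant on the cells of the barycentric subdivision. Finally, examples show that stability of the scheme is neither necessary nor sufficient for convergence.

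**Introduction:** Discretizations of parabolic optimal control problems have mostly been analysed for stable schemes, such as implicit θ-methods ([2], [3]) and discontinuous Galerkin methods [4]. Chryssoverghi and Al-Hawasy [1] define a discrete classical problem for every $\theta\in[0,1]$ and prove that it has a solution, but their stability lemma requires $\theta\ge1/2$. This leaves a question. What do the discrete optimal controls approximate when $\theta<1/2$ and the time step is too large for stability?

The closest work known to us is that of Li, Liu and Xiao [5]. They proved that a leapfrog discretization of the optimality system of an unconstrained problem is unconditionally stable and of second order, although leapfrog is unstable for the heat equation. A semilinear version is treated in [6]. In the other direction, it is well known that spurious modes of a stable scheme can spoil the controllability of discretized wave equations [7].

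Here we treat global minimizers of nonconvex problems with control and state constraints, and we determine the condition that replaces stability. Minimization suppresses the growing modes of the scheme. The harmful modes are those with amplification factor very close to $-1$: a bounded control can excite them, and the nonlinearity turns their oscillation into a source which the continuous problem does not have. The index $\rho_n$ in (7) measures this effect.

Under the assumptions of Section 1, the condition $\rho_n\to0$ is sufficient for convergence (Theorem 4.2). It is also necessary for convergence on the whole class (Theorem 4.1) under an inequality (V), which holds if $\Delta t\ge C_0h^2$ or if the control cells are barycentrically refined. For the Laplacian with $h\le C\Delta t$, the criterion holds along a set of step numbers of density one on the unit interval and square, and it never holds on the unit cube (Corollary 5.1). The results concern exact discrete minimizers, and no rate of convergence is claimed.

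## 1. Description of the Continuous Classical Optimal Control Problem (CCOCP)

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex polyhedron, $I=(0,T)$ and $Q=\Omega\times I$. We write $(\cdot,\cdot)$, $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_Q$, $\|\cdot\|_Q$ for those of $L^2(Q)$. The space $V=H_0^1(\Omega)$ carries the inner product
$$a(y,v)=\sum_{i,k}\int_\Omega a_{ik}\,\partial_ky\,\partial_iv\,dx$$
and the corresponding norm $\|\cdot\|_1$, where $a_{ik}=a_{ki}\in C^1(\bar\Omega)$ are uniformly elliptic. The associated operator $A$ has domain $D(A)=H^2(\Omega)\cap V$ [8]. We put $X=W^{1,4}(\Omega)$, so that $D(A)\subset X\subset C(\bar\Omega)$.

The *state* $y=y_u$ solves
$$y_t+Ay=F(x,t,y)+u,\qquad y(0)=y^0. \tag{1}$$
The *control set* is $W=\{u\in L^2(Q):u\in U\text{ a.e.}\}$, where $U$ is a closed interval with nonempty interior, possibly $\mathbb R$. Let
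$$G_l(u)=\int_Qg_l(x,t,y_u,u)\,dxdt\quad(l=0,1,2),\qquad W_A=\{u\in W:G_1(u)=0,\ G_2(u)\le0\}.$$
The ***CCOCP*** is to minimize $G_0$ on $W_A$. We keep $\Omega,a,T$ fixed and make the following assumptions on the other data.

**(H1)** $F\in C^1(\bar Q\times\mathbb R)$, $|F_y|\le L$ and $|F_t|\le L(1+|y|)$.

**(H2)** $W_A\neq\emptyset$. Each $g_l$ is continuous, and both $|g_l|$ and its Lipschitz constant in $t$ are at most $C(1+y^2+u^2)$. The functions $g_0,g_2$ are convex in $u$, $g_1$ is affine in $u$, and for some $c>0$
$$g_0\ge c(y^2+u^2)-C,\qquad |g_1|\le C(1+|y|+|u|),\qquad g_2\ge-C(1+|y|+|u|).$$

**(H3)** $y^0\in D(A)$, the function $u_*=Ay^0-F(\cdot,0,y^0)$ belongs to $X$, and
$$\operatorname{dist}\big(u_*(\bar\Omega),\mathbb R\setminus U\big)>C_*\|\nabla u_*\|_{L^4}, \tag{2}$$
where $C_*$ is the constant of Lemma 2.1.

Inequality (2) is void if $U=\mathbb R$. It also holds for a system starting at rest, that is, if $y^0=0$, $F(\cdot,0,0)=0$ and $0\in\operatorname{int}U$. By (H1), the map $(t,y)\mapsto F(\cdot,t,y)$ is continuous from $\bar I\times X$ to $X$.

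We use *Ioffe's theorem* [9] in the following form. Let $g$ be continuous, convex in $u$, and at least $-C(1+|y|+|u|)$. If $y_k\to y$ in $L^1(Q)$ and $u_k\rightharpoonup u$ in $L^2(Q)$, then $\int_Qg(y,u)\le\liminf\int_Qg(y_k,u_k)$.

Controls bounded in $L^2(Q)$ have states bounded in $H^1(I;L^2)\cap L^2(I;D(A))$. The direct method therefore shows that the CCOCP has a solution. We denote its minimum value by $G_*$.

## 2. Discretization and Description of the Discrete Classical Optimal Control Problem (DCOCP)

Fix $0\le\theta<1/2$ and put $\kappa=1-2\theta$. Take a quasi-uniform sequence of admissible triangulations of $\bar\Omega$ with mesh size $h=h(n)\to0$, and time steps $\tau=\Delta t=T/N(n)\to0$. No relation between $h$ and $\tau$ is assumed.

Let $V_n\subset V$ be the space of continuous piecewise affine functions. Let $Z_n$ be the space of piecewise constants on the triangulation, as in [1], or on any finer finite partition. The $L^2$-projections onto $V_n$ and $Z_n$ are $P_n$ and $\Pi_n$. The $V$-projection onto $V_n$ is $R_n$, and $A_n:V_n\to V_n$ is defined by $(A_nv,w)=a(v,w)$. Thus $A_nR_n=P_nA$ on $D(A)$. The standard interpolation, inverse and duality estimates [10] give
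$$\begin{gathered}\|\varphi-R_n\varphi\|_0\le Ch^2\|A\varphi\|_0,\qquad \|\varphi-R_n\varphi\|_X\le Ch^{1/4}\|A\varphi\|_0,\\ \|v\|_X\le Ch^{-3/4}\|v\|_1\ \ (v\in V_n),\qquad \|g-\Pi_ng\|_{L^p}\le Ch\|\nabla g\|_{L^p}\ \ (p=2,4).\end{gathered} \tag{3}$$

For any sequence write $\partial y_j=(y_{j+1}-y_j)/\tau$ and $y_{\theta j}=(1-\theta)y_j+\theta y_{j+1}$, and let $t_j=j\tau$. The set $W^n$ consists of the controls $u^n=(u_j)_{j=0}^{N-1}$ with $u_j\in Z_n$ taking values in $U$. The *discrete state equation* is
$$\mathcal Ly_j:=\partial y_j+A_ny_{\theta j}=P_nf_j,\qquad f_j=F(\cdot,t_{\theta j},y_{\theta j})+u_j,\qquad y_0=R_ny^0. \tag{4}$$
For $\theta L\tau<1$, the contraction principle gives a unique solution, which depends continuously on $u^n$. We denote by $u^n$, $y_\theta^n$, $f^n$ the step functions equal to $u_j$, $y_{\theta j}$, $f_j$ on $(t_j,t_{j+1})$, and put
$$G_l^n(u^n)=\tau\sum_{j=0}^{N-1}\int_\Omega g_l(x,t_{\theta j},y_{\theta j},u_j)\,dx.$$
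The ***DCOCP*** is to minimize $G_0^n$ on
$$W_A^n=\{u^n\in W^n:|G_1^n(u^n)|\le\varepsilon_1^n,\ G_2^n(u^n)\le\varepsilon_2^n\}.$$
If $(u^n,y_\theta^n)$ is bounded in $L^2(Q)^2$, then (H1) and (H2) give
$$G_l^n(u^n)=\int_Qg_l(x,t,y_\theta^n,u^n)\,dxdt+O(\tau),\qquad \|f^n-F(y_\theta^n)-u^n\|_Q=O(\tau). \tag{5}$$

**Definition:** The discretization *converges* for a given CCOCP if there is a sequence $\bar\varepsilon^n\to0$ such that, whenever $\bar\varepsilon^n\le\varepsilon_l^n\to0$ ($l=1,2$), the following hold.

- The DCOCP has a solution for large $n$, and its minimum value tends to $G_*$.
- Every sequence of discrete optimal pairs $(u^n,y_\theta^n)$ is bounded in $L^2(Q)^2$, and all its weak accumulation points are optimal pairs $(u,y_u)$ of the CCOCP.

On an eigenvector of $A_n$ with eigenvalue $\lambda$, the operator $\mathcal L$ acts on the coefficients as
$$pc_{j+1}-p'c_j,\qquad p=\tau^{-1}+\theta\lambda,\qquad p'=\tau^{-1}-(1-\theta)\lambda. \tag{6}$$
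The amplification factor $p'/p$ equals $-1$ at
$$\lambda=\mu_n:=\frac2{\kappa\tau}.$$
The scheme is *stable*, meaning that all factors have modulus at most one, exactly when $\max\sigma(A_n)\le\mu_n$. Note that $1+\theta\tau\mu_n=1/\kappa$. We define the *resonance index*
$$\rho_n=\max_{0\ne v\in V_n}\frac{\|v\|_{L^1(\Omega)}}{\|v\|_0+\|(A_n-\mu_n)v\|_0}\ \le\ \frac{|\Omega|^{1/2}}{1+\operatorname{dist}(\mu_n,\sigma(A_n))}. \tag{7}$$

To suppress the growing modes, the controls must act on all of $V_n$. This is delicate, because the inf-sup constant between piecewise constants and piecewise affine functions can degenerate (see [11] for a study of this pair). The next lemma shows that at most one power of $h$ is lost. For $g\in L^2(\Omega)$ put
$$[g]_n=\inf\{\|q\|_0:q\in Z_n,\ P_nq=P_ng\}.$$

**Lemma 2.1:** There are constants $C$ and $C_*$, independent of $n$, such that:

(i) $[\cdot]_n$ is a seminorm, $[g]_n\le Ch^{-1}\|g\|_0$, and $[g]_n\le C\|g\|_{H^1(\Omega)}$.

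(ii) For each $g\in X$ there is $q\in Z_n$ with $P_nq=P_ng$ and $\|q-\Pi_ng\|_\infty\le C_*\|\nabla g\|_{L^4}$.

**Proof:** Let $v\in V_n$, and let $\bar v_S$ be its mean on the simplex $S$. Define $w=\max_S|v|$ on $S$, and $w=0$ outside $\Omega$.

If $S$ and $S'$ share a facet, the values of $v$ at the two opposite vertices differ by $(d+1)(\bar v_S-\bar v_{S'})$. The jump of $w$ across this facet is therefore at most $(d+1)(|\bar v_S|+|\bar v_{S'}|)$. Across a boundary facet of $S$ the jump is $(d+1)|\bar v_S|$. Summing over the facets and using quasi-uniformity, we bound the total variations on $\mathbb R^d$:
$$TV(w)\le Ch^{-1}\|\Pi_nv\|_{L^1},\qquad TV(w^2)\le Ch^{-1}\|w\|_0\|\Pi_nv\|_0.$$
For functions supported in $\bar\Omega$, the Sobolev inequality bounds the $L^{4/3}$ norm, and hence the $L^1$ norm, by a constant times the total variation. Since $|v|\le w$, we get
$$\|v\|_{L^{4/3}}\le Ch^{-1}\|\Pi_nv\|_{L^1},\qquad \|v\|_0\le Ch^{-1}\|\Pi_nv\|_0.$$

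Thus $\Pi_nv\mapsto(g,v)$ is a well defined functional on $\Pi_nV_n$. Extend it to $Z_n$ by the Hahn–Banach theorem, using the $L^1$ norm or the $L^2$ norm. This gives $q\in Z_n$ with $P_nq=P_ng$ and, respectively,
$$\|q\|_\infty\le Ch^{-1}\|g\|_{L^4}\qquad\text{or}\qquad\|q\|_0\le Ch^{-1}\|g\|_0.$$
In particular $[\cdot]_n$ is finite, and so it is a seminorm. For the remaining assertions, apply these bounds to $g-\Pi_ng$, use (3), and add $\Pi_ng$. ∎

The necessity theorem uses the following uniform version of the Hautus controllability test at $\mu_n$.

**(V)** There is $C$ such that $\|v\|_0\le C\big(\|\Pi_nv\|_0+h^2\|(A_n-\mu_n)v\|_0\big)$ for all large $n$ and all $v\in V_n$.

**Lemma 2.2:** There is $C_0$ such that (V) holds if $\tau\ge C_0h^2$. It holds for all $\tau$ if $Z_n$ is built on the barycentric subdivision. With $0$ in place of $\mu_n$ it always holds.

**Proof:** By (3), $\|v\|_0^2\le\|\Pi_nv\|_0^2+Ch^2(A_nv,v)$. Hence, for $\lambda\ge0$,
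$$(1-Ch^2\lambda)\|v\|_0\le\|\Pi_nv\|_0+Ch^2\|(A_n-\lambda)v\|_0.$$
This proves the first and third statements. An affine function with zero mean on every barycentric cell of a simplex vanishes, because the centroids of these cells affinely span $\mathbb R^d$. Equivalence of norms on a reference simplex then gives $\|v\|_0\le C\|\Pi_nv\|_0$, which proves the second. ∎

## 3. Existence of Approximating Controls and of a Discrete Optimal Control

The projection of a given control may produce an exponentially large discrete state. We therefore choose the discrete state first and then find a control which generates it.

**Lemma 3.1:** The controls $u$ with the following properties are dense in $W$ for the norm of $L^2(Q)$:

- $u\in C(\bar I;X)\cap C^1(\bar I;L^2)$ and $u(0)=u_*$;
- $u$ takes values in a compact subset of $\operatorname{int}U$;
- $y_u\in C^1(\bar I;D(A))$.

**Proof:** It suffices to approximate a smooth function $\phi$ on $\bar\Omega\times\mathbb R$ with values in a compact subset of $\operatorname{int}U$. Extend $F$ constantly in $t$ outside $\bar I$. Put
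$$u_1(t)=Ay^0-F(\cdot,t,y^0)\quad(t<\delta),\qquad u_1(t)=\phi(t)\quad(t\ge\delta).$$
For small $\delta>0$, the function $u_1$ is close to $\phi$ in $L^2(Q)$, and by (2) it takes values in a compact interval $U'\subset\operatorname{int}U$.

Its state $y_1$ equals $y^0$ on $[0,\delta]$, and we extend it by $y^0$ to $t<0$. The right side $F(y_1)+u_1$ is locally bounded in time with values in $L^2(\Omega)$. By the variation of constants formula, $y_1$ is continuous with values in $D(A^{15/16})\subset H^{15/8}(\Omega)\subset X$.

Let $\omega_\epsilon\ge0$ be a mollifier in time supported in $(-\epsilon,\epsilon)$, with $\epsilon<\delta/2$. Then $y=\omega_\epsilon*y_1$ belongs to $C^\infty(\bar I;D(A))$ and equals $y^0$ near $t=0$. It is the state of
$$u:=y_t+Ay-F(y)=\omega_\epsilon*u_1+\big(\omega_\epsilon*F(y_1)-F(y)\big).$$
The first expression shows that $u\in C^1(\bar I;L^2)$ and $u(0)=u_*$. The second shows that $u\in C(\bar I;X)$. As $\epsilon\to0$, the term in parentheses tends to zero uniformly on $\bar Q$, while $\omega_\epsilon*u_1$ takes values in $U'$ and tends to $u_1$ in $L^2(Q)$. ∎

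**Theorem 3.1:** Under (H1) and (H3), for every $u\in W$ there are $u^n\in W^n$ such that $u^n\to u$ and $y_\theta^n\to y_u$ strongly in $L^2(Q)$.

**Proof:** The map $u\mapsto y_u$ is continuous in $L^2(Q)$. By a diagonal argument we may therefore take $u$ as in Lemma 3.1. Put $y=y_u$.

For $g\in L^2(\Omega)$ let $J_ng=A_n^{-1}P_n(\Pi_ng-g)$. Since $a(J_ng,v)=(\Pi_ng-g,v-\Pi_nv)$ for $v\in V_n$, (3) gives
$$\|J_ng\|_1\le Ch\|g\|_0,\qquad \|J_ng\|_X\le Ch^{1/4}\|g\|_0. \tag{8}$$
Let $\delta>0$ be so small that (2) holds with $u(t)$ in place of $u_*$ for all $t\in[0,\delta]$. Choose a smooth $\chi:\bar I\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[\delta,T]$. Define
$$b_j=\chi(t_j)u(t_j),\qquad y_j=R_ny(t_j)+J_nb_j.$$
Then $y_0=R_ny^0$, and
$$\mathcal Ly_j-P_nF(t_{\theta j},y_{\theta j})=P_n(\Pi_nb_{\theta j}+r_j),$$
where
$$r_j=\partial y_j+(1-\theta)Ay(t_j)+\theta Ay(t_{j+1})-F(t_{\theta j},y_{\theta j})-b_{\theta j}.$$

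By (3) and (8), both $y_j-y(t_j)$ and $\partial y_j-y_t(t_j)$ tend to zero in $X$, uniformly in $j$. Also $Ay=u+F(y)-y_t\in C(\bar I;X)$. Consequently
$$\max_j\|r_j-(1-\chi(t_j))u(t_j)\|_X\to0.$$
Let $q_j$ be given by Lemma 2.1(ii) for $g=r_j$, and put $u_j=\Pi_nb_{\theta j}+q_j$. Then (4) holds exactly, and uniformly in $j$
$$\|u_j-\Pi_nu(t_j)\|_\infty\le C_*(1-\chi(t_j))\|\nabla u(t_j)\|_{L^4}+o(1).$$

The values of $\Pi_nu(t_j)$ lie in the interval $u(\bar\Omega,t_j)$. By the choice of $\delta$, and since $u$ stays in a compact subset of $\operatorname{int}U$, we have $u^n\in W^n$ for large $n$. Moreover $y_\theta^n\to y$ uniformly, and $\limsup\|u^n-u\|_Q\le C\sqrt\delta$ with $C$ independent of $\delta$. A diagonal choice $\delta\to0$ completes the proof. ∎

**Theorem 3.2:** Under (H1)–(H3) there is a sequence $\bar\varepsilon^n\to0$ such that, if $\varepsilon_1^n,\varepsilon_2^n\ge\bar\varepsilon^n$, the DCOCP has a solution for large $n$. Any sequence of discrete optimal pairs is bounded in $L^2(Q)^2$ and satisfies
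$$\limsup G_0^n(u^n)\le G_*. \tag{9}$$

**Proof:** Let $\bar u$ be optimal for the CCOCP, and let $\bar u^n$ be given by Theorem 3.1. By (5) and (H2), $G_l^n(\bar u^n)\to G_l(\bar u)$. Put
$$\bar\varepsilon^n=|G_1^n(\bar u^n)|+\max(G_2^n(\bar u^n),0).$$
Then $\bar u^n\in W_A^n$. The set $W_A^n$ is closed in a finite-dimensional space, $G_0^n$ is continuous, and $G_0^n(u^n)\ge c(\|u^n\|_Q^2+\|y_\theta^n\|_Q^2)-C$. All the assertions follow. ∎

## 4. The Necessary and the Sufficient Conditions for Convergence

In the next two lemmas, $(u^n,y_\theta^n)$ is any sequence of solutions of (4) which is bounded in $L^2(Q)^2$. Then $f^n$ is bounded in $L^2(Q)$ as well.

**Lemma 4.1:** If $y_\theta^n\rightharpoonup y$ and $f^n\rightharpoonup f$ in $L^2(Q)$, then $y$ is the solution of $y_t+Ay=f$, $y(0)=y^0$.

**Proof:** Let $A\varphi=\lambda\varphi$, and let $b^n$ be the piecewise affine function of $t$ with nodal values $b_j=(y_j,R_n\varphi)$. By (4),
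$$\partial b_j=(f_j,R_n\varphi)-\lambda(y_{\theta j},\varphi).$$
Hence $b^n$ is bounded in $H^1(I)$. It converges uniformly to the function $b$ with $b(0)=(y^0,\varphi)$ and $b'=(f,\varphi)-\lambda(y,\varphi)$. Since $b^n(t_{\theta j})=(y_{\theta j},R_n\varphi)$, we have $b=(y,\varphi)$. So $y$ has the same eigenfunction coefficients as the stated solution. ∎

The next proof uses the familiar idea of an exponential dichotomy: growing modes are treated in the same way as decaying ones.

**Lemma 4.2:** If $\rho_n\to0$, then $(y_\theta^n)$ is relatively compact in $L^1(Q)$.

**Proof:** Put $w_j=y_{\theta j}$. Averaging two consecutive equations (4) gives
$$\mathcal Lw_j=P_nf_{\theta j},\qquad 0\le j\le N-2. \tag{10}$$
Fix $K\ge1$ and take $n$ so large that $\mu_n>2K$. Decompose $w=w^{(1)}+w^{(2)}+w^{(3)}$ along the eigenspaces of $A_n$. The three parts correspond to $\lambda\le K$, to $|\lambda-\mu_n|\le K$, and to the remaining eigenvalues.

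We have $\|w_j^{(1)}\|_1^2\le K\|w_j\|_0^2$, and by (10) the difference quotients of $w^{(1)}$ are bounded in $L^2$. Its piecewise affine interpolant in time, taken constant on the last interval, is thus bounded in $H^1(Q)$. The interpolant differs from $w^{(1)}$ by $O(\tau)$ in $L^2(Q)$. Hence $w^{(1)}$ is relatively compact in $L^2(Q)$.

By (7), $\|w_j^{(2)}\|_{L^1}\le(1+K)\rho_n\|w_j\|_0$. So $w^{(2)}\to0$ in $L^1(Q)$.

For the third part take $\eta\in C_c^1(I)$ with $0\le\eta\le1$, and put $\eta_j=\eta(t_j)$. For large $n$ we have $\eta_0=\eta_{N-1}=0$. Let $c_j$ and $\phi_j$ be the coefficients of $w_j$ and $P_nf_{\theta j}$ along one normalized eigenvector of the third group. By (6) and (10),
$$p\,\eta_{j+1}c_{j+1}-p'\eta_jc_j=\eta_j\phi_j+p(\eta_{j+1}-\eta_j)c_{j+1},\qquad 0\le j\le N-2.$$
On this range the sequences $(\eta_{j+1}c_{j+1})$ and $(\eta_jc_j)$ have the same $\ell^2$ norm. With $\gamma=\big|p-|p'|\big|$, the triangle inequality gives
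$$\gamma\|\eta c\|_{\ell^2}\le\|\phi\|_{\ell^2}+p\tau\|\eta'\|_\infty\|c\|_{\ell^2}.$$
Since $p-p'=\lambda$ and $p+p'=\kappa(\mu_n-\lambda)$, we have $\gamma\ge\kappa\min(\lambda,|\lambda-\mu_n|)\ge\kappa K$. Also
$$p\tau=1+\theta\tau\lambda=\kappa^{-1}+\theta\tau(\lambda-\mu_n),\qquad\text{so that}\qquad p\tau\le\kappa^{-1}(1+\tau\gamma).$$
Dividing by $\gamma$ and summing squares over the eigenvectors, we obtain $\|\eta w^{(3)}\|_Q\le C_\eta(K^{-1}+\tau)$, with $C_\eta$ independent of $K$ and $n$. Therefore
$$\limsup_n\|w^{(3)}\|_{L^1(Q)}\le C\|1-\eta\|_{L^2(I)}+C_\eta/K.$$
Choosing first $\eta$ and then $K$ makes this arbitrarily small. Thus $(y_\theta^n)$ is totally bounded in $L^1(Q)$. ∎

**Theorem 4.1 (Necessary Condition for Convergence):** Suppose that (V) holds and that $\rho_n\not\to0$. Let $\psi(y)=y^2/(1+y^2)$. There are $m>1$ and functions $y_d,u_d$ such that the CCOCP with
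$$F=-my+\psi(y),\qquad g_0=(y-y_d)^2+(u-u_d)^2,\qquad g_1=g_2=0,\qquad y^0=0,\qquad U=\mathbb R$$
satisfies (H1)–(H3), has the unique optimal control $u=0$, and
$$\liminf_n\ \min_{W^n}G_0^n<G_*.$$
In particular, the discretization does not converge for this problem.

**Proof:** *Step 1: choice of the constants.* Pass to a subsequence with $\rho_n\ge\rho>0$. Take a maximizer in (7) whose denominator equals one, and let $K=2|\Omega|^{1/2}/\rho$. Its spectral part with $|\lambda-\mu_n|>K$ has $L^2$ norm at most $1/K$, hence $L^1$ norm at most $\rho/2$. Removing this part and normalizing, we obtain $v_n\in V_n$, spanned by eigenvectors with $|\lambda-\mu_n|\le K$, such that
$$\|v_n\|_0=1,\qquad \int_\Omega\psi(v_n)\,dx\ge\frac{\|v_n\|_{L^1}^2}{|\Omega|+1}\ge c_1:=\frac{\rho^2}{4(|\Omega|+1)}. \tag{11}$$
The first inequality is that of Cauchy and Schwarz.

Put $\lambda_+=0$ and $\lambda_-=\mu_n$. By (V) and Lemma 2.2, the maps
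$$Z_n\times V_n\to V_n,\qquad (q,e)\mapsto P_nq-h^2(A_n-\lambda_\pm)e$$
have adjoints which are uniformly bounded below in $L^2$. They therefore have uniformly bounded right inverses. This gives linear maps $B_\pm:L^2(\Omega)\to Z_n$ and $E_\pm:L^2(\Omega)\to V_n$ with
$$(A_n-\lambda_\pm)E_\pm g=P_n(B_\pm g-g),\qquad \|B_\pm g\|_0+h^{-2}\|E_\pm g\|_0\le C_1\|g\|_0. \tag{12}$$

Set $C_2=1+C_1^2(K+2)^2$ and $k=2C_2/c_1$. Fix a smooth $\eta:\mathbb R\to[0,1]$ which vanishes for $t\le T/4$ and equals one for $t\ge T/2$. Define
$$s(t)=\eta(t)e^{m\kappa^2(t-T)},$$
and write $\|s\|$ for its norm in $L^2(I)$. As $m\to\infty$, we have $\|s\|^2\sim(2m\kappa^2)^{-1}$, while $ms-\kappa^{-2}s'=-\kappa^{-2}\eta'e^{m\kappa^2(t-T)}$ is exponentially small. We fix $m>1$ so that
$$(m-1)^2\ge2k,\qquad \|ms-\kappa^{-2}s'\|\le\|s\|. \tag{13}$$
From now on $C$ may depend on $m$. The constants $C_1,C_2,K,k$ do not.

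*Step 2: an oscillating discrete state.* Write $Db(t)=(b(t+\tau)-b(t))/\tau$. For a function $b$ with values in $V_n$, direct calculation gives
$$\begin{aligned}\mathcal L\big(b(t_j)\big)&=\big[A_nb+(1+\theta\tau A_n)Db\big](t_j),\\ \mathcal L\big((-1)^jb(t_j)\big)&=(-1)^j\big[\kappa(A_n-\mu_n)b-(1+\theta\tau A_n)Db\big](t_j).\end{aligned} \tag{14}$$
Let $\hat y_j=(-1)^j\kappa^{-1}s(t_j)v_n$. Then $\hat y_{\theta j}=(-1)^js_n(t_j)v_n$, where $s_n=s-\kappa^{-1}\theta\tau Ds$. Since $\psi$ is even and $1+\theta\tau A_n=\kappa^{-1}+\theta\tau(A_n-\mu_n)$, we get
$$\mathcal L\hat y_j-P_nF(\hat y_{\theta j})=P_n\big[r_++(-1)^jr_-\big](t_j),$$
where
$$r_+=-\psi(s_nv_n),\qquad r_-=s_n(A_n-\mu_n)v_n+(ms_n-\kappa^{-2}Ds)v_n.$$
For large $n$, $r_\pm(0)=0$. The $V$-norms of $v_n$ and $(A_n-\mu_n)v_n$ are $O(\tau^{-1/2})$, and the functions $\psi'(\xi)$ and $\xi\psi''(\xi)$ are bounded. Differentiating $r_\pm$ in $t$, we find that on $\bar I$
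$$\|Dr_\pm\|_0\le C,\qquad \|Dr_\pm\|_{H^1}\le C\tau^{-1/2}. \tag{15}$$

Now define
$$y_j=\hat y_j+E_+r_+(t_j)+(-1)^j\kappa^{-1}E_-r_-(t_j).$$
Then $y_0=0$ and $\|y_j-\hat y_j\|_0\le Ch^2$. By (12) and (14),
$$\mathcal Ly_j-P_nF(y_{\theta j})=P_n\big[B_+r_+(t_j)+(-1)^jB_-r_-(t_j)+\delta_j\big],$$
with
$$\delta_j=(1+\theta\tau A_n)\big[E_+Dr_+-(-1)^j\kappa^{-1}E_-Dr_-\big](t_j)+F(\hat y_{\theta j})-F(y_{\theta j}).$$
By (12),
$$(1+\theta\tau A_n)E_\pm g=(1+\theta\tau\lambda_\pm)E_\pm g+\theta\tau P_n(B_\pm g-g).$$
By Lemma 2.1(i), the seminorm $[\cdot]_n$ of this function is at most $Ch\|g\|_0+C\tau\|g\|_{H^1}$. The same lemma gives $[F(\hat y_{\theta j})-F(y_{\theta j})]_n\le Ch$. In view of (15), there are $q_j\in Z_n$ with $P_nq_j=P_n\delta_j$ and $\|q_j\|_0\le C(h+\sqrt\tau)$. Thus $(y_j)$ is exactly the discrete state of the control
$$u_j=B_+r_+(t_j)+(-1)^jB_-r_-(t_j)+q_j.$$

*Step 3: passage to the limit.* Up to an error which tends to zero in $L^2(Q)$, the function $y_\theta^n$ equals $(-1)^js(t)v_n$ on $(t_j,t_{j+1})$. Hence $\|y_\theta^n\|_Q\to\|s\|$. Testing with smooth functions and pairing consecutive time intervals shows that $y_\theta^n\rightharpoonup0$. From (12), (13) and $\psi(\xi)\le|\xi|$ we get $\limsup\|u^n\|_Q\le C_1(K+2)\|s\|$. Therefore
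$$\limsup\big(\|y_\theta^n\|_Q^2+\|u^n\|_Q^2\big)\le C_2\|s\|^2. \tag{16}$$

Along a subsequence, $u^n$ converges weakly and $\psi(y_\theta^n)\rightharpoonup\bar\psi\ge0$ in $L^2(Q)$. By Lemma 4.1 the weak limit of $f^n$ is zero, so $u^n\rightharpoonup-\bar\psi$. Since $0\le s\le1$ on $I$, we have $\psi(sv_n)\ge s^2\psi(v_n)$. Then (11) gives $\int_Q\bar\psi\ge c_1\|s\|^2$. We can thus choose $\zeta\in C_c^\infty(Q)$ with
$$0\le\zeta\le k,\qquad (\zeta,\bar\psi)_Q\ge\frac k2\int_Q\bar\psi\ge C_2\|s\|^2. \tag{17}$$

*Step 4: the cost.* Put $u_d=-\zeta$ and $y_d=-\zeta_t+A\zeta+m\zeta$. Then (H1)–(H3) hold. For any $u\in L^2(Q)$ with state $y$, the energy estimate gives $(m-1)\|y\|_Q\le\|u\|_Q$. Integration by parts in (1) gives $(\zeta,u)_Q=(y_d,y)_Q-(\zeta,\psi(y))_Q$. Using $\psi(y)\le y^2$ and (13), we obtain
$$G_0(u)-G_0(0)=\|y\|_Q^2+\|u\|_Q^2-2(\zeta,\psi(y))_Q\ge\|y\|_Q^2.$$
So $u=0$ is the unique optimal control, and $G_*=G_0(0)$. For the controls of Step 2, on the other hand, (5) gives
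$$G_0^n(u^n)=G_*+\|y_\theta^n\|_Q^2+\|u^n\|_Q^2-2(y_d,y_\theta^n)_Q+2(\zeta,u^n)_Q+o(1).$$
By (16) and (17), the upper limit of this expression along our subsequence is at most $G_*-C_2\|s\|^2$. ∎

**Theorem 4.2 (Sufficient Conditions for Convergence):** Under (H1)–(H3), the discretization converges in each of the following cases.

(a) $\rho_n\to0$. This holds in particular if $\operatorname{dist}(\mu_n,\sigma(A_n))\to\infty$.

(b) $F$ is affine in $y$, $g_1$ is affine in $(y,u)$, and $g_0,g_2$ are convex in $(y,u)$.

(c) There are an optimal pair $(\bar u,\bar y)$, numbers $c'>0$, $\nu_1\in\mathbb R$ and $\nu_2\ge0$ with $\nu_2G_2(\bar u)=0$, and a function $z\in H^1(I;L^2)\cap L^2(I;D(A))$ with $z(T)=0$, such that the Hamiltonian $H=z(F+u)+g_0+\nu_1g_1+\nu_2g_2$ satisfies
$$H(y,u)\ge H(\bar y,\bar u)+(Az-z_t)(y-\bar y)+c'(y-\bar y)^2 \tag{18}$$
a.e. in $Q$, for all $y\in\mathbb R$ and $u\in U$.

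Cases (b) and (c) require nothing of $h$ and $\tau$ except that they tend to zero.

**Proof:** Take $\bar\varepsilon^n$ from Theorem 3.2, and let $(u^n,y_\theta^n)$ be discrete optimal pairs. Every subsequence has a further subsequence along which $u^n\rightharpoonup u\in W$, $y_\theta^n\rightharpoonup y$ and $f^n\rightharpoonup f$.

In case (a), Lemma 4.2 gives $y_\theta^n\to y$ in $L^1(Q)$.

In case (c), integrate (18) at $(y_\theta^n,u^n)$. With $\nu_0=1$ and $\bar f=F(\bar y)+\bar u$, (5) gives
$$c'\|y_\theta^n-\bar y\|_Q^2\le\sum_{l=0}^2\nu_l\big(G_l^n(u^n)-G_l(\bar u)\big)+(z,f^n-\bar f)_Q-(Az-z_t,y_\theta^n-\bar y)_Q+o(1).$$
By (9) and the discrete constraints, the sum has nonpositive upper limit. By Lemma 4.1 and integration by parts, the difference of the two inner products tends to zero. So $y_\theta^n$ converges strongly in this case too.

In both cases it follows that $f=F(y)+u$, and Lemma 4.1 gives $y=y_u$. By (5) and Ioffe's theorem, applied to $g_0$, $g_2$ and $\pm g_1$,
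$$G_0(u)\le\liminf G_0^n(u^n),\qquad G_1(u)=0,\qquad G_2(u)\le0. \tag{19}$$
In case (b), the identity $f=F(y)+u$ and the relations (19) follow from weak convergence alone. Indeed, continuous affine maps are weakly continuous, and continuous convex functionals are weakly lower semicontinuous.

By (9) and (19), $u$ is optimal and $G_0^n(u^n)\to G_*$ along the subsequence. Since the first subsequence was arbitrary, the theorem follows. ∎

**Remark:** For $g_0=(y-y_d)^2+\alpha(u-u_d)^2$ with $\alpha>0$, convergence of the values turns weak accumulation points into strong ones. Condition (c) is a sufficient optimality condition of Mangasarian's type [12]. For this $g_0$ and no state constraints, Taylor's formula shows that it holds if $F$ is $C^2$ in $y$ and the adjoint state satisfies $\|z\|_\infty\|F_{yy}\|_\infty<2$. Smallness conditions of this kind are used in [13] to recognize global minima.

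## 5. Consequences and Examples

By Theorems 4.1 and 4.2, *if (V) holds, the discretization converges for every CCOCP satisfying (H1)–(H3) if and only if $\rho_n\to0$.*

In the first example the scheme is unstable for all large $n$, since $\max\sigma(A_n)\ge ch^{-2}$ and $\mu_nh^2\to0$.

**Corollary 5.1:** Let $\Omega=(0,1)^d$, $A=-\Delta$ and $h\le C\tau$. Let $\Sigma_d$ be the set of sums of $d$ squares of positive integers. The discretization converges for every CCOCP satisfying (H1)–(H3) if and only if
$$\operatorname{dist}\Big(\frac{2N}{\pi^2(1-2\theta)T},\ \Sigma_d\Big)\to\infty. \tag{20}$$
For $d=1,2$ there is a set of integers $N$ of density one along which (20) holds. For $d=3$ it holds along no sequence.

**Proof:** Condition (V) holds by Lemma 2.2. Since $\sigma(A)=\pi^2\Sigma_d$, (20) says that $\operatorname{dist}(\mu_n,\sigma(A))\to\infty$.

By (3), the self-adjoint operators $A^{-1}$ and $A_n^{-1}P_n$ differ by at most $Ch^2$ in norm. An eigenvalue of $A_n$ at bounded distance from $\mu_n$ is therefore within $C\mu_n^2h^2\le C$ of $\sigma(A)$. So (20) implies $\operatorname{dist}(\mu_n,\sigma(A_n))\to\infty$, and hence $\rho_n\to0$.

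Conversely, suppose that along a subsequence $A$ has eigenvalues $\lambda=\mu_n+O(1)$. Take corresponding eigenfunctions $\varphi=\prod_i\sin(k_i\pi x_i)$, and put $v=R_n\varphi$. We have $\|\varphi\|_{L^1}=(2/\pi)^d$ and $\|v-\varphi\|_0\le Ch^2\lambda\to0$. Also $(A_n-\lambda)v=\lambda P_n(\varphi-v)$ is bounded in $L^2$. Hence $\rho_n\not\to0$.

The sets $\Sigma_1$ and $\Sigma_2$ have density zero, the latter by Landau's theorem [14]. For each $K$, the integers $N$ for which the distance in (20) is at most $K$ thus have density zero. Letting $K$ grow slowly with $N$ gives the required set. By Gauss's theorem [14], every positive integer congruent to 3 modulo 8 is a sum of three odd squares, so $\Sigma_3$ has bounded gaps. ∎

In the last two examples $\Omega=(0,1)$, $A=-d^2/dx^2$, and the mesh is uniform with $h=1/M$. Then $R_n$ is nodal interpolation. The eigenvectors of $A_n$ are the interpolants of $\sin k\pi x$, $1\le k<M$, with eigenvalues
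$$\frac6{h^2}\,\frac{1-\cos k\pi h}{2+\cos k\pi h}.$$
The eigenvector $\phi_n$ with $k=M-1$ has nodal values $(-1)^{i+1}\sin(\pi ih)$. Its eigenvalue $\Lambda_n$ is the largest, and
$$0<12h^{-2}-\Lambda_n\to9\pi^2,\qquad \|\phi_n\|_{L^1}\to1/\pi,\qquad \|\phi_n\|_0^2\to1/6. \tag{21}$$

**Corollary 5.2 (Stability is not sufficient):** Let $T=1/(6\kappa)$ and $N=M^2$, and let the controls be constant on half cells. Then the scheme is stable for every $n$, but the discretization fails to converge for some CCOCP satisfying (H1)–(H3).

**Proof:** Here $\mu_n=12h^{-2}>\Lambda_n$, so the scheme is stable. By (21), $\rho_n\not\to0$. Condition (V) holds by Lemma 2.2, and Theorem 4.1 applies. ∎

Assumption (H3) asks for about three derivatives of $y^0$. This order cannot be lowered.

**Proposition 5.1:** Let $h=2^{-n}$, let the controls be constant on the cells, and take $F=0$, $U=\mathbb R$, $g_0=y^2+u^2$, $g_1=g_2=0$. For every $\beta\in(0,1)$ there are $y^0\in D(A)\cap C^{2,\beta}[0,1]$ and steps $\tau\to0$ such that $\min_{W^n}G_0^n\to\infty$.

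**Proof:** Choose $\sigma$ with $2+\beta<\sigma<3$, and put
$$y^0=\sum_{l\ge2}2^{-\sigma l}\sin\big((2^l-1)\pi x\big),\qquad N=\lceil h^{\sigma-3}\rceil.$$
The series converges in $C^{2,\beta}$. At the nodes, the sines with $l>n$ coincide with $-\sin\pi x$. Hence, for $n\ge2$ and any discrete control, the numbers $c_j=(y_j,\phi_n)$ satisfy $c_0=h^\sigma\|\phi_n\|_0^2$.

Let $\Gamma=(G_0^n(u^n)/\tau)^{1/2}$, so that $\|u_j\|_0\le\Gamma$ and $\|y_{\theta j}\|_0\le\Gamma$. The cell means of $\phi_n$ are at most $\pi h/2$ in modulus. By (6) with $\lambda=\Lambda_n$,
$$pc_{j+1}-p'c_j=b_j:=(u_j,\Pi_n\phi_n),\qquad |b_j|\le Ch\Gamma.$$
Since $\tau\Lambda_n\to\infty$, for large $n$ we have $|p'|\ge ch^{-2}$ and $p/|p'|\le r<1$, with $r$ independent of $n$. The last equation of the recursion gives $c_{N-1}=(1+\theta\tau\Lambda_n)c_{\theta,N-1}-\theta\tau b_{N-1}$, so $|c_{N-1}|\le Ch^{-2}\Gamma$. Solving the recursion backwards, and using that $N$ grows like a power of $1/h$, we obtain
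$$h^\sigma\le C\big(r^{N-1}h^{-2}+h^3\big)\Gamma\le Ch^3\Gamma.$$
Therefore $G_0^n(u^n)\ge c\tau h^{2\sigma-6}$, which is of order $h^{\sigma-3}$ and tends to infinity. ∎

## REFERENCES

[1] Chryssoverghi, I., and Al-Hawasy, J., "The Discrete Classical Optimal Control Problem of a Semilinear Parabolic Equation (COCP)".

[2] Chryssoverghi, I., **(2006)**, "Discretization Methods for Semilinear Parabolic Optimal Control Problems", *Int. J. Numer. Anal. Model.*, Vol. 3, pp. 437–458.

[3] Chryssoverghi, I., Coletsos, J., Geiser, J., and Kokkinis, B., **(2006)**, "Discretization-Optimization Methods for Nonlinear Parabolic Relaxed Optimal Control Problems with State Constraints", Preprint, Institut für Mathematik, Humboldt-Universität zu Berlin.

[4] Neitzel, I., and Vexler, B., **(2012)**, "A Priori Error Estimates for Space-Time Finite Element Discretization of Semilinear Parabolic Optimal Control Problems", *Numer. Math.*, Vol. 120, pp. 345–386.

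[5] Li, B., Liu, J., and Xiao, M., **(2017)**, "A New Multigrid Method for Unconstrained Parabolic Optimal Control Problems", *J. Comput. Appl. Math.*, Vol. 326, pp. 358–373.

[6] Liu, J., and Xiao, M., **(2016)**, "A Leapfrog Semi-smooth Newton-Multigrid Method for Semilinear Parabolic Optimal Control Problems", *Comput. Optim. Appl.*, Vol. 63, pp. 69–95.

[7] Zuazua, E., **(2005)**, "Propagation, Observation, and Control of Waves Approximated by Finite Difference Methods", *SIAM Review*, Vol. 47, pp. 197–243.

[8] Grisvard, P., **(1985)**, "Elliptic Problems in Nonsmooth Domains", Pitman, Boston.

[9] Ioffe, A. D., **(1977)**, "On Lower Semicontinuity of Integral Functionals. I", *SIAM J. Control Optim.*, Vol. 15, pp. 521–538.

[10] Ciarlet, P. G., **(1978)**, "The Finite Element Method for Elliptic Problems", North-Holland, Amsterdam.

[11] Bertrand, F., and Boffi, D., **(2022)**, "On the Necessity of the Inf-Sup Condition for a Mixed Finite Element Formulation", arXiv:2206.06968.

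[12] Mangasarian, O. L., **(1966)**, "Sufficient Conditions for the Optimal Control of Nonlinear Systems", *SIAM J. Control*, Vol. 4, pp. 139–152.

[13] Ahmad Ali, A., Deckelnick, K., and Hinze, M., **(2016)**, "Global Minima for Semilinear Optimal Control Problems", *Comput. Optim. Appl.*, Vol. 65, pp. 261–288.

[14] Grosswald, E., **(1985)**, "Representations of Integers as Sums of Squares", Springer, New York.
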